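# The price of output-perturbation in strongly monotone aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium can be computed privately by adding Gaussian noise to the gradients (input-perturbation) or to the result of a noiseless computation (output-perturbation). This paper compares the two methods when sample gradients are bounded and only their average is promised to be strongly monotone and Lipschitz. Let $d$ be the strategy dimension, $S$ the number of samples per player and $\mu\le1$ the Gaussian privacy level. The number of players and the regularity constants are fixed.

Input-perturbation finds the equilibrium of the sample-average game with mean square error $O(d/(\mu S)^2)$. For output-perturbation of statistics computed from the averaged gradients, with arbitrary post-processing, the optimal error on leader–follower games is shown to be $\Theta(\min\{1,d^{4/3}/(\mu S)^2\})$ for large $d$. The lower bound extends to all statistics once $\mu S$ is large enough in terms of $d$. For general games, error $O(d^{3/2}/(\mu S)^2)$ is attainable, and the exact exponent remains open. The best dimension-free sensitivity of an exact estimator based on averaged gradients is $\Theta(S^{-2/3})$, rather than the familiar $1/S$.

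**Keywords:** Differential privacy; Aggregative games; Output-perturbation; Lower bounds; Lipschitz extension

## 1. Introduction

In an aggregative game, each player's cost depends on its own strategy and on the sum of all strategies. When the costs are built from sensitive samples, the messages used to compute an equilibrium can disclose those samples.

Wang, Zhang and He (2022) proposed two differentially private algorithms for this problem, one perturbing the transmitted estimates and the other perturbing the gradients. They assume that each sample gradient is bounded, but impose strong monotonicity and Lipschitz continuity only on the mean. Their Lemma 3.1 gives a dimension-free sensitivity of order $1/S$ for a change in the latest batch, and their Remark 4.4 recommends input-perturbation when accuracy matters. This raises two questions. Can some estimator have sensitivity $O(1/S)$ with respect to all of its samples? Can a better design make output-perturbation as accurate as input-perturbation?

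If every dataset defines a strongly monotone game, both answers are yes, by the argument used for strongly convex learning (Chaudhuri et al., 2011). Output-perturbation for convex losses is developed further by Lowy and Razaviyayn (2021), and private monotone variational inequalities are studied by Boob and Guzmán (2021) and Bassily et al. (2024). Dwork et al. (2024) compare particular output- and objective-perturbation estimators. Asi et al. (2026) prove a lower bound for selection from noisy sums. The mechanisms considered here may perturb nonlinear statistics.

When regularity is only a promise, the questions concern Lipschitz extension. Extending each coordinate separately (McShane, 1934) gives sensitivity $O(\sqrt d/S)$ and mean square error $O(d^2/(\mu S)^2)$. Some vector-valued maps must lose a power of the dimension when extended (Johnson & Lindenstrauss, 1984), and Raskhodnikova and Smith (2015) give a constant-factor obstruction for private graph statistics. These results do not determine the loss for the equilibrium map.

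The contributions of this paper are as follows.

(i) Lower bounds are proved for a well-conditioned two-player game in large dimension. Exact estimators have sensitivity $\Omega(\min\{d^{1/6},S^{1/3}\}/S)$, and output-perturbation has mean square error $\Omega(\min\{1,d^{4/3}/(\mu S)^2\})$. They hold for statistics of the averaged gradients, and for arbitrary statistics when the sample size is large enough.

(ii) Both bounds are attained on all leader–follower games. The underlying result is that the evaluation map $(y,b)\mapsto b(y)$, defined for $1$-Lipschitz $b:\mathbb R^d\to\mathbb R^d$, extends to all bounded Borel $b$ with optimal Lipschitz constant $\Theta(d^{1/6})$.

(iii) For general games, an exact estimator with sensitivity $O(\min\{d^{1/4},S^{1/3}\}/S)$ is constructed. The estimators in (ii) and (iii) use pooled data and are not claimed to be efficient.

Several ideas are borrowed. The link between extension and reversible Markov chains is due to Ball (1992). Obstructing an extension by a chain that stays near its domain follows Naor and Peres (2011). Averaging along rays in a tree is the standard proof of property A (Yu, 2000), and the examples of Arzhantseva and Tessera (2019) suggested that a two-stage structure could suffice. The upper bound uses the forward–backward martingale decomposition of Lyons and Zheng, as in Naor et al. (2006).

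**Notations.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm of a vector-valued map. For a vector $y$ and a map $b$, set $\|(y,b)\|=\max\{|y|,\|b\|\}$. For a random vector, $\|W\|_2=(\mathbb E|W|^2)^{1/2}$. The symbols $Z,Z_k$ denote independent standard Gaussian vectors, and $\Pi$ denotes Euclidean projection. Constants in $O(\cdot)$ may depend on the parameters $N,m,L,C$ below, but not on $d,S,\mu$.

## 2. Preliminaries and problem formulation

### 2.1. Game model

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex subset $\mathcal X_i$ of the unit ball of $\mathbb R^d$. Put $\mathcal X=\prod_i\mathcal X_i$ and $\bar x=\sum_ix_i$. A sample $\xi_i$ defines a cost $f_i(x_i,\bar x,\xi_i)$. Let $g_i(x_i,\bar x,\xi_i)$ be its gradient in $x_i$ with the other players' strategies fixed. Costs and gradients are Borel in $x$. The strategy sets, sample spaces and costs form a *model*.

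**Assumption 2.1.** $|g_i|\le C$ for every player, strategy profile and sample.

A dataset $D=(\xi_i^\iota)$ contains $S$ samples per player. Its averaged gradient field is
$$\phi_D(x)=\Big(\frac1S\sum_{\iota=1}^Sg_i(x_i,\bar x,\xi_i^\iota)\Big)_{i=1}^N .$$

Fix $0<m\le L$. Let $\mathcal G$ be the set of $m$-strongly monotone, $L$-Lipschitz maps $\mathcal X\to\mathbb R^{Nd}$. It is convex and closed in the supremum norm. Each $G\in\mathcal G$ has a unique point $x^*(G)\in\mathcal X$ with $\langle G(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Adding two such inequalities and using strong monotonicity gives
$$|x^*(G)-x^*(G')|\le\|G-G'\|/m. \tag{1}$$

**Definition 2.1.** A dataset $D$ is *regular* if $\phi_D\in\mathcal G$. In that case $x^*(D):=x^*(\phi_D)$ is the Nash equilibrium of the sample-average game.

**Definition 2.2.** A *leader–follower model* has $N=2$, the cost of player 1 does not depend on $x_2$, and every sample cost is $m$-strongly convex in the player's own strategy.

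### 2.2. Differential privacy

Two datasets are adjacent if they differ in one sample of one player. A *statistic* $q$ maps datasets into a Euclidean space of any dimension. Its sensitivity $\Delta(q)$ is the supremum of $|q(D)-q(D')|$ over all adjacent datasets, regular or not. It is an *exact estimator* if $q(D)=x^*(D)$ for every regular $D$.

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if distinguishing adjacent datasets from its output is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$. We use three facts from Dong et al. (2022): $q(D)+Z$ is $\mu$-GDP exactly when $\Delta(q)\le\mu$; post-processing preserves GDP; and an adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP. The noise calibration of Wang et al. (2022) corresponds to $\mu=\epsilon/\sqrt{2\ln(1.25/\delta)}$. Throughout, $0<\mu\le1$.

**Definition 2.3.** An *output-perturbation mechanism* releases $\psi(q(D)+Z)$, where $\Delta(q)\le\mu$ and $\psi$ is any measurable map.

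Thus $q$ may contain a whole noiseless trajectory, and any fixed nonsingular noise covariance can be absorbed into $q$. What is excluded is returning to the data after noise has been added.

**Definition 2.4.** A statistic is *$K$-batch* if, for a fixed partition of $\{1,\dots,S\}$ into $K$ blocks, it depends on $D$ only through the $K$ block-averaged gradient fields. It may evaluate these fields at arbitrarily many points.

**Problem.** Determine the least sensitivity of an exact estimator, and the least worst-case mean square error of output-perturbation on regular datasets.

Both the lower and the upper bounds use the following fact.

**Lemma 2.1** (Ball, 1992)**.** *Let $(X_k)$ be a finite stationary reversible Markov chain and $Q$ a Euclidean-valued function of its state. Let $\lambda_j$ be the eigenvalues of the chain and $\hat Q_j$ the coefficients of $Q$ in an orthonormal eigenbasis. Then*
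$$\mathbb E|Q(X_t)-Q(X_0)|^2=2\sum_j(1-\lambda_j^t)|\hat Q_j|^2\le t\,\mathbb E|Q(X_1)-Q(X_0)|^2 .$$

## 3. Private equilibrium computation: lower bounds

### 3.1. A family of nearly regular games

Let $\mathcal X_1=\mathcal X_2$ be the unit ball. A sample of player 1 is a vector with $|\xi_1|\le2$. A sample of player 2 is a Borel map $\xi_2:\mathbb R^d\to\mathbb R^d$ with $\|\xi_2\|\le2$. The costs are
$$f_1=\tfrac12|x_1|^2-\langle\xi_1,x_1\rangle,\qquad f_2=\tfrac12|x_2|^2-\langle\xi_2(\bar x-x_2),x_2\rangle. \tag{2}$$
This is a leader–follower model with $C=3$. We take $m=3/4$ and $L=3/2$.

If the samples average to $(y,b)$, then $\phi_D(x)=(x_1-y,\ x_2-b(x_1))$. When $b$ is $\frac12$-Lipschitz and $\|(y,b)\|\le1$, the dataset is regular and its equilibrium is $(y,b(y))$.

We construct a random walk on pairs $(y,b)$ that takes small steps and stays close to regular pairs whose equilibria move quickly. Fix an integer $\Lambda\ge4$ with $d_1:=2^{16}\Lambda^6\le d$ and a number $0<\rho\le2^{-12}$. Put
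$$\beta=\Lambda^2,\qquad t=\Lambda^4,\qquad\gamma=\Lambda^6 .$$

**Lemma 3.1.** *There is a finite cubic graph $\Gamma$ of girth greater than $\gamma$, with edge labels in $\{1,\dots,d_1\}$, such that on every path with $\gamma$ edges more than $\gamma/2$ labels occur exactly once.*

**Proof.** By Erdős and Sachs (1963), there is a cubic graph of girth greater than $\gamma$ with at most $2^{\gamma+2}$ vertices. It has at most $2^{2\gamma+3}$ paths with $\gamma$ edges. Choose the labels independently and uniformly. A path fails only if at least $\gamma/4$ of its edges repeat an earlier label. This has probability at most $2^\gamma(\gamma/d_1)^{\gamma/4}=2^{-3\gamma}$. A union bound completes the proof. □

Let $\widetilde\Gamma$ have vertices $(u,\sigma)\in V(\Gamma)\times\{\pm1\}^{d_1}$. Crossing an edge of $\Gamma$ flips the coordinate of $\sigma$ named by its label. Assign to $(u,\sigma)$ the point $y=4\rho\sigma/\Lambda^3$, padded with zeros to lie in $\mathbb R^d$. Then $|y|=2^{10}\rho\le1/4$, and each edge moves $y$ by $8\rho/\Lambda^3$.

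For $x\in\mathbb R^d$, let $U_x$ be the subgraph induced by the vertices with $|y-x|<2\rho$. **This subgraph is a forest.** Indeed, a cycle would give a non-backtracking walk with $\gamma$ edges inside $U_x$. Its projection to $\Gamma$ is a path, so Lemma 3.1 shows that its endpoints have $y$-distance greater than $(8\rho/\Lambda^3)\sqrt{\gamma/2}>4\rho$. This is impossible in $U_x$. Root each component of $U_x$ at its first vertex in a fixed ordering.

Next, give each edge $e$ of $\Gamma$ an independent random vector $\omega_e\in\{\pm1\}^d$. It is the coordinatewise product of $w=\lfloor d/t\rfloor$ independent *factors*. A factor is the all-ones vector with probability $1/2$, and otherwise has a single $-1$ in a uniform position.

A *state* is a triple $v=(u,\sigma,\tau)$ with $\tau\in\{\pm1\}^d$. Crossing $e$ changes $(u,\sigma)$ as before and multiplies $\tau$ by $\omega_e$. Let $y_v$ be the point assigned to $(u,\sigma)$, and let $\theta_v=\rho\tau/\sqrt d$. Along any $\beta$ edges, $\theta$ moves by at most
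$$2\rho\sqrt{\beta w/d}\le2\rho/\Lambda. \tag{3}$$

If $(u,\sigma)\in U_x$, follow the path from $(u,\sigma)$ to its root and then stay there. Let $v^0=v,v^1,v^2,\dots$ be the resulting states. Define
$$\bar\theta_v(x)=\frac1\beta\sum_{j=0}^{\beta-1}\theta_{v^j},\qquad \chi_v(x)=\Big(1-\frac{|x-y_v|}{2\rho}\Big)_+,$$
with $\bar\theta_v(x)=0$ when $(u,\sigma)\notin U_x$. Finally, set
$$F_v=(y_v,\ \chi_v\bar\theta_v),\qquad F_v^\circ=(y_v,\ \chi_v\theta_v).$$
These maps are Borel, since $U_x$ takes finitely many values, each on a Borel set. Both pairs have norm at most $1/4$.

**Lemma 3.2.** *For every $\omega$, a dataset with average $F_v^\circ$ is regular and has equilibrium $(y_v,\theta_v)$. Moreover, for neighboring states $v,v'$,*
$$\|F_v-F_v^\circ\|\le2\rho/\Lambda,\qquad\|F_v-F_{v'}\|\le8\rho/\Lambda^3 .$$

**Proof.** The map $\chi_v\theta_v$ is $\frac12$-Lipschitz and equals $\theta_v$ at $y_v$. The first inequality follows from (3).

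For the second, fix $x$ and note that $|\chi_v(x)-\chi_{v'}(x)|\le4/\Lambda^3$. If at most one of the states lies over $U_x$, the second components differ at $x$ by at most $4\rho/\Lambda^3$. If both do, one is the parent of the other, say $v'=v^1$. The averages then telescope:
$$|\bar\theta_v(x)-\bar\theta_{v'}(x)|=|\theta_{v^0}-\theta_{v^\beta}|/\beta\le2\rho/\Lambda^3 .$$
Hence the second components differ by at most $6\rho/\Lambda^3$. The first components differ by $8\rho/\Lambda^3$. □

### 3.2. Sensitivity and accuracy analysis

**Lemma 3.3.** *There is a number $S_1(d)$ with the following property. In model (2), suppose that either*

*(a) $q$ is $K$-batch; or*

*(b) $q$ is arbitrary and $\min\{S,1/\rho\}\ge S_1(d)$, in which case put $K=1$.*

*Then there are random regular datasets $D,D'$ and an event $E$ with $\mathbb P(E)\ge1/10$ such that*
$$\|q(D)-q(D')\|_2\le24\,\Delta(q)\,(S\rho/\Lambda+K\Lambda^2), \tag{4}$$
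*and every $z$ computed from $D$ and independent randomness satisfies*
$$\mathbb P\big(E,\ |z-x^*(D')|\le\rho/40\big)\le e^{-d/100}. \tag{5}$$

**Proof.** Draw $\omega$, an independent uniform state $v_0$, and a simple random walk $v_0,\dots,v_t$. Given $\omega$, this walk is stationary and reversible. Its projection $u_0,\dots,u_t$ to $\Gamma$ is independent of $\omega$.

*Step 1: proof of (4) in case (a).* Let $D(F)$ be the dataset in which every pair of samples equals $F$. Suppose $\|F\|,\|F'\|\le1$ and $\|F-F'\|\le\eta\le1$. In a block of size $S_j$, replace $k_j=\lceil S_j\eta\rceil$ pairs by $F+(S_j/k_j)(F'-F)$. These pairs have norm at most 2, and every block average becomes $F'$. Therefore
$$|q(D(F))-q(D(F'))|\le2\Delta(q)(S\eta+K).$$
Take $D=D(F^\circ_{v_0})$ and $D'=D(F^\circ_{v_t})$. Apply Lemma 2.1, given $\omega$, to $v\mapsto q(D(F_v))$, and use Lemma 3.2 along the walk and at its ends. This gives
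$$\|q(D)-q(D')\|_2\le2\Delta(q)\big[\sqrt t\,(8S\rho/\Lambda^3+K)+2(2S\rho/\Lambda+K)\big], \tag{6}$$
which implies (4).

*Step 2: proof of (4) in case (b).* List all pairs consisting of a value of $\omega$ and an edge $vv'$ of the corresponding state graph. Orient each edge arbitrarily. Let $J$ be the length of the list, and let $I_j=F_{v'}-F_v$ be the increment of its $j$th entry. Put
$$k=\lceil8S\rho/\Lambda^3\rceil,\qquad k'=\lceil2S\rho/\Lambda\rceil,\qquad M=20t^2 .$$
Since $J$ and $M$ are bounded in terms of $d$, we can choose $S_1(d)$ so that $JMk+k'\le S/2$.

For $n\in\{0,\dots,M\}^J$, define a dataset $D(v,n)$ as follows.

- For each $j$, reserve $Mk$ positions. The first $kn_j$ hold $(S/k)I_j$ and the others hold zero.
- Reserve $k'$ further positions, which hold zero.
- Fill all remaining positions with the common value that makes the average equal to $F_v$.

The reserved pairs have norm at most 1, so the common value has norm at most $2(1/4+1/2)<2$. Define $D^\circ(v,n)$ by putting $(S/k')(F_v^\circ-F_v)$ in the $k'$ extra positions. Its average is $F_v^\circ$.

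Let the walk carry $n$ as a vector of counters, started uniformly and independently. Crossing edge $j$ forwards adds 1 to $n_j$, and crossing it backwards subtracts 1. A move that would take a counter out of range is rejected. Given $\omega$, this chain is symmetric and stationary. A move leaves the common value unchanged, so it alters at most $k$ pairs of samples.

Let $D,D'$ be the datasets $D^\circ$ at times $0$ and $t$. Lemma 2.1 again gives (6), with $K=1$.

Couple this chain with $v_0,\dots,v_t$ until its first rejection. No rejection occurs if the at most $t$ counters used by that walk all start in $[t,M-t]$. Hence the probability of a rejection is at most $2t^2/M=1/10$.

*Step 3: proof of (5).* Let $H$ be the distance from $u_0$ to $u_t$. Since the girth exceeds $2t$, the distance evolves as on the cubic tree, where its expected increase is at least $1/3$ per step. Thus $\mathbb EH\ge t/3$. As $H\le t$, we get $\mathbb P(H\ge t/6)\ge1/5$. Let $E$ be the event that $H\ge t/6$ and no rejection occurs. Then $\mathbb P(E)\ge1/10$, and on $E$ the second component of $x^*(D')$ is $\theta_{v_t}$.

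Condition on a projected walk with $H\ge t/6$, on $v_0$, on the initial counters and on the independent randomness. Also condition on every $\omega_e$ except those on the last $H-\beta\ge t/12$ edges of the geodesic from $u_0$ to $u_t$. The pair $F_{v_0}$ does not depend on these edges, so $D$ and $z$ are now fixed.

The sign vector $\tau$ of $v_t$ is a fixed vector times a product of $p=w(H-\beta)\ge d/24$ independent factors. For $A\subseteq\{1,\dots,d\}$, the product of the coordinates of one factor over $A$ has mean $1-|A|/d$. By Fourier inversion, each value of $\tau$ has probability at most
$$2^{-d}\sum_A(1-|A|/d)^p\le\Big(\frac{1+e^{-1/24}}2\Big)^d\le e^{-d/50}.$$
Any two sign vectors whose values of $\theta$ lie in one ball of radius $\rho/40$ differ in at most $d/1600$ coordinates. Such a ball therefore contains at most $(1600e)^{d/1600}\le e^{d/100}$ of them. This proves (5). □

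In the next two theorems, $c>0$ and $d_0$ are absolute constants, and $S_0(d)$ depends only on $d$.

**Theorem 3.1.** *In model (2), let $d\ge d_0$ and $S\ge64$. Every 1-batch exact estimator satisfies*
$$\Delta(q)\ge c\,\min\{d^{1/6},S^{1/3}\}/S .$$
*If $S\ge S_0(d)$, the same holds for every exact estimator.*

**Proof.** Take $\Lambda=\lfloor\min\{(2^{-16}d)^{1/6},S^{1/3}\}\rfloor$. In the first case take $\rho=2^{-12}$. In the second take $\rho=\min\{2^{-12},1/S_1(d)\}$ and $S_0(d)\ge\sqrt d/\rho$. In both cases Lemma 3.3 applies and $\Lambda^2\le2^{12}S\rho/\Lambda$.

By (5) with $z=q(D)$, we have $|q(D)-q(D')|>\rho/40$ with probability at least $1/20$. Then (4) gives $\rho=O(\Delta(q)S\rho/\Lambda)$. □

**Theorem 3.2.** *In model (2), let $d\ge d_0$, and let $\hat x=\psi(q(D)+Z)$ be an output-perturbation mechanism. Suppose that $q$ is $K$-batch with $K\le d^{1/6}/\mu$, or that $q$ is arbitrary and $\mu S\ge S_0(d)$. Then*
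$$\sup_{D\ \mathrm{regular}}\mathbb E|\hat x-x^*(D)|^2\ge c\,\min\Big\{1,\frac{d^{4/3}}{\mu^2S^2}\Big\}.$$

**Proof.** Put
$$a=2^{-11},\qquad\Lambda=\lfloor ad^{1/6}\rfloor,\qquad\rho=\min\{2^{-12},\,a\Lambda\sqrt d/(\mu S)\}.$$
For large enough $d_0$ and $S_0(d)$, Lemma 3.3 applies and gives $\|q(D)-q(D')\|_2\le48a\sqrt d$.

Let $P'$ and $P$ be the laws of $(D,D',\mathbf 1_E,Y)$ when $Y=q(D')+Z$ and $Y=q(D)+Z$, respectively. Then
$$\mathrm{KL}(P'\|P)=\tfrac12\mathbb E|q(D)-q(D')|^2\le1152a^2d<d/3000 .$$
Let $B$ be the event that $E$ holds and $|\psi(Y)-x^*(D')|\le\rho/40$. By (5), $P(B)\le e^{-d/100}$.

If the worst-case mean square error were at most $\rho^2/32000$, Markov's inequality would give $P'(B)\ge1/20$. Data processing would then yield
$$\mathrm{KL}(P'\|P)\ge P'(B)\ln\frac1{P(B)}-\ln2\ge\frac d{2000}-\ln2,$$
a contradiction for large $d$. Hence the error exceeds $\rho^2/32000$. □

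**Remark 3.1.** In the $K$-batch case, each player's samples in the hard datasets are identical. The bound therefore also holds for estimating the equilibrium of a stochastic game from independent samples.

**Remark 3.2.** The threshold $S_0(d)$ produced by the proof is very large, but some restriction on arbitrary statistics is necessary. Let $q$ be the expected output of $T$ projected stochastic gradient steps, with step sizes $1/(mk)$ and uniformly drawn sample indices. Its squared error is $O(1/T)$ by the standard analysis. Its sensitivity is $O(T/S)$, since a given sample is used with probability at most $T/S$. For $\mu S=d^{2/3}$ and $T=\lceil d^{1/9}\rceil$, perturbing $q$ gives mean square error $O(d^{-1/9})$.

## 4. Private equilibrium computation: upper bounds

### 4.1. Extension of the evaluation map

For a subset $\mathcal C$ of a normed space, write $\mathcal C_r=\{F:\operatorname{dist}(F,\mathcal C)<r\}$. The following Whitney-type lemma reduces extension to approximation at a single scale.

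**Lemma 4.1.** *Let $\mathcal C$ be nonempty and closed, and let $f$ be a Euclidean-valued map on $\mathcal C$. Suppose that for every $r>0$ there is an $A$-Lipschitz map $T_r$ on $\mathcal C_r$ with $|T_r-f|\le Ar$ on $\mathcal C$. Then $f$ has a $25A$-Lipschitz extension to the whole space.*

**Proof.** Letting $r\to0$ shows that $f$ is $A$-Lipschitz. Put $T=f$ on $\mathcal C$. If $\operatorname{dist}(F,\mathcal C)=2^j(1+a)$ with $j\in\mathbb Z$ and $a\in[0,1]$, put
$$T(F)=(1-a)T_{2^{j+2}}(F)+aT_{2^{j+3}}(F).$$
The definitions agree where two shells meet.

Comparison at a point of $\mathcal C$ within $2^{j+2}$ of $F$ shows that the two interpolated values differ by at most $24A2^j$. Since $a$ is $2^{-j}$-Lipschitz, $T$ is $25A$-Lipschitz on each closed shell. Also $|T(F)-f(G)|\le9A\|F-G\|$ for $G\in\mathcal C$. Thus the pointwise Lipschitz constant of $T$ is at most $25A$ everywhere. Restricting to line segments gives the global bound. □

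**Lemma 4.2.** *Consider the space of pairs $(y,b)$ with $y\in\mathbb R^d$ and $b:\mathbb R^d\to\mathbb R^d$ bounded and Borel. There is an $O(d^{1/6})$-Lipschitz map $T$ on this space such that $T(y,b)=b(y)$ whenever $b$ is $1$-Lipschitz.*

**Proof.** Let $\mathcal C$ be the closed convex set of pairs with $b$ 1-Lipschitz, and put $h(y,b)=\mathbb E\,b(y+Z)$. We show that there is an absolute constant $A$ such that, for each $r\ge1$, some map $T$ on $\mathcal C_r$ satisfies
$$|T(F)-h(F)|\le Ar,\qquad|T(F)-T(F')|\le A\sqrt r\,\|F-F'\|. \tag{7}$$

This suffices. On $\mathcal C$ we have $|h(y,b)-b(y)|\le\sqrt d$. At $r=d^{1/3}$, (7) therefore gives the hypothesis of Lemma 4.1 with constant $O(d^{1/6})$. The dilations $(y,b)\mapsto(ay,\,ab(\cdot/a))$ give it at every other scale.

*Step 1: reduction to a Markov chain.* As $\mathcal C_r$ is convex, the second condition in (7) is needed only when $\|F-F'\|\le1$. By Tychonoff's theorem, it is enough to satisfy (7) on each finite set of distinct points $F_i$. Write $h_i=h(F_i)$ and $\ell_{ij}=\|F_i-F_j\|$.

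Suppose this finite system is infeasible. Apply convex separation to the squared constraints. We obtain weights $p_i\ge0$ and $c_{ij}=c_{ji}\ge0$, with $c_{ij}=0$ unless $0<\ell_{ij}\le1$, such that for all $(T_i)$,
$$\sum_ip_i|T_i-h_i|^2+\sum_{i,j}c_{ij}|T_i-T_j|^2>A^2r^2\sum_i\pi_i, \tag{8}$$
where $\pi_i=p_i+r^{-1}\sum_jc_{ij}\ell_{ij}^2$. Discard indices with $\pi_i=0$ and normalize so that $\sum_i\pi_i=1$.

Choose an integer $n$ so large that the numbers $P_{ij}=c_{ij}/(n\pi_i)$, $j\ne i$, have row sums at most $1/2$. Complete them on the diagonal to a stochastic matrix $P$. It is reversible with respect to $\pi$, and its eigenvalues lie in $[0,1]$.

Let $X_k=(y_k,b_k)$ be the stationary chain. Each step has length at most 1. From every state, its mean squared length is at most $r/n$.

Substitute $T=P^nh$ in (8). For $\lambda\in[0,1]$,
$$(1-\lambda^n)^2+2n(1-\lambda)\lambda^{2n}\le3(1-\lambda^n).$$
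Since $p_i\le\pi_i$, the identity in Lemma 2.1 bounds the left side of (8) by $\frac32\mathbb E|h(X_n)-h(X_0)|^2$. A contradiction for large $A$ will follow from
$$\|h(X_n)-h(X_0)\|_2=O(r). \tag{9}$$

*Step 2: martingale bounds.* Let $\varphi$ be a 1-Lipschitz $\mathbb R^d$-valued function of the state. Put $\zeta=P\varphi-\varphi$, so that $|\zeta|\le1$, and define
$$M=\varphi(X_n)-\varphi(X_0)-\sum_{k=0}^{n-1}\zeta(X_k),\qquad M'=\varphi(X_0)-\varphi(X_n)-\sum_{k=1}^{n}\zeta(X_k).$$
Subtracting gives
$$2|\varphi(X_n)-\varphi(X_0)|\le|M|+|M'|+2. \tag{10}$$
Here $M$ is the final value of a martingale for the chain, and $M'$ is the final value of a martingale for the reversed chain. Their increments have norm at most 2 and conditional mean square at most $r/n$.

Following Pinelis (1994), consider $z\mapsto\cosh|z|$, whose Hessian is at most $\cosh|z|$ times the identity. For a centered vector $V$ with $|V|\le2$, Taylor's formula gives $\mathbb E\cosh|z+V|\le(1+4\mathbb E|V|^2)\cosh|z|$. Hence, for $0<a\le1$,
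$$\mathbb E[\cosh(a|M|)\mid X_0]\le e^{4a^2r},\qquad\mathbb E[\cosh(a|M'|)\mid X_n]\le e^{4a^2r}. \tag{11}$$
Taking $\varphi(y,b)=y$ and $a=r^{-1/2}$ shows that $u=y_0-y_n$ satisfies $\mathbb E|u|^4=O(r^2)$.

*Step 3: a Gaussian change of measure.* For fixed $x$, let $M(x)$ and $M'(x)$ correspond to $\varphi(y,b)=b(x)$. Take $Z$ independent of the chain. Conditioning on $X_0$ and $Z$ gives $\mathbb E|M(y_0+Z)|^2\le r$.

For the backward martingale, the evaluation point must be moved from $y_0+Z$ to $y_n+Z$. Put $R=\langle u,Z\rangle+|u|^2/2$. The Gaussian shift formula, applied conditionally on the chain, and (11) give
$$\mathbb E\exp\big(|M'(y_0+Z)|-R\big)=\mathbb E\exp|M'(y_n+Z)|\le2e^{4r}.$$
Thus $W=|M'(y_0+Z)|-R-4r$ satisfies $\mathbb EW_+^2\le\mathbb Ee^W\le2$. Also $\mathbb ER^2=\mathbb E|u|^2+\mathbb E|u|^4/4=O(r^2)$. It follows that $\|M'(y_0+Z)\|_2=O(r)$, and (10) yields
$$\|b_n(y_0+Z)-b_0(y_0+Z)\|_2=O(r).$$
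Finally, $b_n$ is within $r$ of a 1-Lipschitz map, so $|b_n(y_n+Z)-b_n(y_0+Z)|\le|u|+2r$. Jensen's inequality in $Z$ now proves (9). □

### 4.2. Input-perturbation

We use a standard noisy gradient method, both as the benchmark and as a tool for constructing an estimator. Put $\alpha=m/L^2$ and $\lambda=(1-m^2/(2L^2))^{1/2}$. For $G\in\mathcal G$, the map $x\mapsto x-\alpha G(x)$ is $\lambda$-Lipschitz.

**Algorithm 1** (field $\phi$, noise level $s>0$)**.**

*Initialization.* Fix $x^0\in\mathcal X$, and let $n\ge1$ be the least integer with $\lambda^n\le s$.

*Strategy update.* For $k=0,\dots,n-1$, set
$$x^{k+1}=\Pi_{\mathcal X}\big(x^k-\alpha(\phi(x^k)+s_kZ_k)\big),\qquad s_k=s\lambda^{-(n-1-k)/2}.$$

**Lemma 4.3.** *If $G\in\mathcal G$ and $\|\phi-G\|\le r$, then for every unit vector $e$,*
$$\|x^n-x^*(G)\|_2=O(r+s\sqrt d),\qquad\operatorname{Var}\langle e,x^n\rangle=O((r+s)^2).$$

**Proof.** Let $\tilde x^k$ be the run with field $G$ and the same noise. Contraction gives $|x^n-\tilde x^n|\le\alpha r/(1-\lambda)$ and
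$$|\tilde x^n-x^*(G)|\le2\sqrt N\lambda^n+\alpha s\sum_k\lambda^{(n-1-k)/2}|Z_k| .$$
These imply the first bound. Contraction and the Cauchy–Schwarz inequality also show that $\tilde x^n$ is an $\alpha s(1-\lambda)^{-1/2}$-Lipschitz function of $(Z_0,\dots,Z_{n-1})$. The Gaussian Poincaré inequality gives $\operatorname{Var}\langle e,\tilde x^n\rangle=O(s^2)$, and the second bound follows. □

**Theorem 4.1.** *Under Assumption 2.1, run Algorithm 1 with $\phi=\phi_D$ and $s=2C/(\mu S\sqrt{1-\lambda})$. The whole trajectory is $\mu$-GDP, and on regular datasets*
$$\mathbb E|x^n-x^*(D)|^2=O\big(d/(\mu S)^2\big).$$

**Proof.** Each gradient evaluation has sensitivity at most $2C/S$, and $\sum_ks_k^{-2}\le s^{-2}/(1-\lambda)$. Composition gives the privacy claim. Lemma 4.3 with $r=0$ gives the error. □

### 4.3. Output-perturbation

**Lemma 4.4.** *The map $x^*$ on $\mathcal G$ has an $O(d^{1/4})$-Lipschitz extension to all bounded Borel fields on $\mathcal X$.*

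**Proof.** For $\phi\in\mathcal G_r$, let $T_r(\phi)$ be the expected output of Algorithm 1 with $s=rd^{-1/4}$. By Lemma 4.3, $|T_r-x^*|=O(rd^{1/4})$ on $\mathcal G$.

Let $P,P'$ be the laws of the sequence of noisy gradients under fields $\phi,\phi'$ at distance $\eta$. The output is the same function of this sequence in both cases. Integrating the Gaussian likelihood ratios one step at a time gives
$$\mathbb E_P(dP'/dP)^2\le\exp\Big(\frac{\eta^2}{s^2(1-\lambda)}\Big).$$
By the Cauchy–Schwarz inequality and the variance bound of Lemma 4.3, for every unit vector $e$,
$$|\langle e,T_r(\phi')-T_r(\phi)\rangle|\le O(r+s)\Big(e^{\eta^2/(s^2(1-\lambda))}-1\Big)^{1/2}.$$
Letting $\eta\to0$ shows that $T_r$ is $O(1+r/s)=O(d^{1/4})$-Lipschitz on the convex set $\mathcal G_r$. Apply Lemma 4.1. □

**Lemma 4.5.** *Under Assumption 2.1, there is a 1-batch exact estimator with sensitivity $O(S^{-2/3})$.*

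**Proof.** We adapt the minimax construction in Kirszbraun's theorem. For a field $\phi$, put $s_G=\|\phi-G\|/m$ and $s=\inf_{G\in\mathcal G}s_G$. Let $T(\phi)$ minimize over $\mathcal X$ the 2-strongly convex function
$$\Phi(x)=\sup_{G\in\mathcal G}\big(|x-x^*(G)|^2-4s_G^2\big).$$
Fix $G_0\in\mathcal G$ and write $z=x^*(G_0)$. By (1), the term indexed by $G$ is at most
$$2\big(|x-z|+s_{G_0}\big)^2-2s_G^2. \tag{12}$$
Hence $\Phi(z)\le2s_{G_0}^2$, which forces $|T(\phi)-z|\le\sqrt6\,s_{G_0}$. In particular, $T=x^*$ on $\mathcal G$.

Let $\eta=2C/(mS)$ and $\|\phi-\phi'\|\le m\eta$. Put $a=s+\eta$ and choose $G_0$ with $s_{G_0}\le a$. Both minimizers lie within $5a$ of $z$. At either of them, $\Phi$ and its counterpart $\Phi'$ are at least $-16a^2$. By (12), each supremum may be restricted to those $G$ for which its own $s_G$ is at most $8a$.

Therefore $|\Phi-\Phi'|\le4\eta(16a+\eta)\le68a\eta$ at both minimizers. Adding the two strong convexity inequalities gives
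$$|T(\phi)-T(\phi')|^2\le68(s+\eta)\eta .$$

Define $q(D)=(1-s/\eta^{1/3})_+T(\phi_D)$, with $s$ computed at $\phi_D$. This estimator is exact. For adjacent datasets, either both values vanish or one dataset has $s<\eta^{1/3}$. In the latter case the values differ by at most
$$\sqrt{68(\eta^{1/3}+\eta)\eta}+\sqrt N\eta^{2/3}=O(S^{-2/3}).\qquad\square$$

**Theorem 4.2.** *Let Assumption 2.1 hold. Put $\nu=1/6$ for a leader–follower model and $\nu=1/4$ for a general model. There is a 1-batch exact estimator with*
$$\Delta(q)=O\big(\min\{d^{\nu},S^{1/3}\}/S\big).$$
*Perturbing it gives an output-perturbation mechanism whose mean square error on regular datasets is*
$$O\big(\min\{1,\ d^{1+2\nu}/(\mu S)^2\}\big).$$

**Proof.** Adjacent datasets satisfy $\|\phi_D-\phi_{D'}\|\le2C/S$. Lemmas 4.4 and 4.5 therefore give the sensitivity bound for general models.

In a leader–follower model, let $y$ minimize the averaged cost of player 1. Let $b(x)$ be the best response of player 2 to $\Pi_{\mathcal X_1}(x)$ under its averaged cost. Strong convexity makes both unique on every dataset, and $b$ is bounded and Borel. Both are determined by $\phi_D$.

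The argument for (1) shows that changing one sample moves $(y,b)$ by at most $2C/(mS)$. It also shows that $b$ is $\kappa$-Lipschitz on regular datasets, where $\kappa=L/m$. On those datasets $x^*(D)=(y,b(y))$. With $T$ from Lemma 4.2, the estimator $(y,\kappa T(y,b/\kappa))$ is exact and has sensitivity $O(d^{1/6}/S)$. Take the better of this estimator and that of Lemma 4.5.

Finally, release $\Pi_{\mathcal X}(q(D)+\Delta(q)Z/\mu)$. Its mean square error is at most $\min\{4N,\,Nd\,\Delta(q)^2/\mu^2\}$. □

**Remark 4.1.** Theorem 4.2 matches Theorems 3.1 and 3.2 on leader–follower models. Under the conditions of Theorem 3.2, and for $\mu S\ge d^{2/3}$, the best output-perturbation error thus exceeds the bound of Theorem 4.1 by a factor $\Theta(d^{1/3})$. The order $d^{1/6}$ in Lemma 4.2 is optimal, since a smaller one would contradict Theorem 3.1.

**Remark 4.2.** For large $d\ge S^2$, the sensitivity bounds also match on general models. Among 1-batch exact estimators, the best bound that is independent of the dimension is therefore $\Theta(S^{-2/3})$.

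## 5. Example

This section illustrates why sensitivity has to be controlled with respect to all samples. Algorithm 1 of Wang et al. (2022) feeds noisy estimates of the aggregate back into the gradients, so it is not covered by Theorem 3.2. However, it adds no noise to a player's own strategy. From the messages, an eavesdropper obtains $x_{i,k}-x_{i,k-1}$ plus Gaussian noise of standard deviation $2\alpha C/(\mu S_{k-1})$, where $\alpha$ is the step size and $S_k$ is the size of batch $k$.

Take $\mathcal X_i=[-1,1]$, $x_{i,0}=0$, $\alpha\le1/2$ and an even first batch size $S_0$. Let
$$g_i=x_i-\xi\cos\Big(\frac{\pi S_0x_i}{2\alpha}\Big),$$
with $\xi$ uniform on $\{\pm1\}$. Then $C=2$ and the mean gradient is $x_i$. Consider datasets whose second batch consists entirely of $+1$.

If the first batch sums to zero, then $x_{i,1}=0$ and $x_{i,2}-x_{i,1}=\alpha$. Changing one of its samples from $-1$ to $+1$ gives $x_{i,1}=2\alpha/S_0$ and $x_{i,2}-x_{i,1}<-\alpha$. The noise has standard deviation $4\alpha/(\mu S_1)$. The sign of the observation therefore distinguishes the two adjacent datasets with probability tending to one as $S_1\to\infty$. A sensitivity bound for the latest batch does not, by itself, protect earlier batches.

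## 6. Conclusion

This paper shows that promising regularity only for the averaged game makes output-perturbation polynomially less accurate than input-perturbation. On leader–follower games, the optimal dimension factor in its mean square error is $d^{4/3}$, against $d$ for input-perturbation. This holds for statistics of averaged gradients, and for all statistics once $\mu S$ is sufficiently large.

Two questions remain open. For general strongly monotone games, the factor is only known to lie between $d^{4/3}$ and $d^{3/2}$. It is also unknown whether the lower bound for arbitrary statistics holds when $\mu S$ is polynomial in $d$.
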